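# An Exact Threshold for Learning Dependency Structures Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision replaces ground truth with the votes of noisy sources, whose accuracies and dependencies must both be inferred from unlabeled data. We determine exactly how many sources this takes. Given the label, let the sources form an arbitrary positive Markov random field on an unknown graph of maximum degree $d$. Call a source *informative* if its confusion matrix has full rank whatever the other sources output. For any number of classes, $2\lfloor 4(d+1)/3\rfloor+1$ informative sources determine the graph and the entire label model, and one fewer does not. This threshold is about $8d/3$, whereas a direct use of Kruskal's theorem needs about $4d$ sources. At the same threshold, we prove a dimension-free stability bound and give an algorithm whose sample complexity is logarithmic in the total number of sources. Both bounds are exponential in $d$. We show that missing labels alone can force such a cost.

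## 1 Introduction

When hand labels are too costly, a training set can be labeled by combining the votes of heuristics, knowledge bases or pretrained models. The votes are combined through a generative model in which the true label is latent. If the sources are independent given the label, three informative sources identify this model [2, 3].

Real sources are dependent, and their dependencies are rarely known. Varma et al. [1] proposed learning them by splitting the inverse covariance matrix into sparse and rank-one parts. Their analysis covers a binary Ising model whose sources fall into disjoint clusters. Their identifiability condition asks for at least $40.96\,d^2$ sources, where $d$ is the maximum degree. A more basic question remains: *if we know only that each source depends on at most $d$ others, when do the votes determine the label model?*

We answer this question exactly. The required number of informative sources is

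$$m^*(d)=2\left\lfloor \frac{4(d+1)}{3}\right\rfloor+1,$$

which equals $3,5,9,11,13,17$ for $d=0,\dots,5$. The result allows any graph of degree at most $d$, any number of classes, and interactions of any order and strength that may vary with the class. There may be any number of additional sources, and we need not know which ones are informative.

The difficulty is that two competing models can have different graphs. With fewer than about $4d$ sources, there may be no three sources that are conditionally independent in both, so Kruskal's theorem does not apply directly. We show that positivity forbids certain triangles that mix the independences of the two models. Counting these triangles gives the threshold. The matching counterexample comes from Ptolemy's identity.

The proof is quantitative. For well-conditioned models, the unlabeled distribution determines the labeled one with Lipschitz constant $e^{O(d)}$ in total variation, regardless of the number $m$ of sources. Moreover, $e^{O(d)}\log m$ unlabeled samples estimate all confusion matrices to constant accuracy. Conversely, we construct two models with different graphs that take $O(1)$ labeled samples, but $e^{\Omega(d)}$ unlabeled samples, to tell apart.

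## 2 Background

**Related Work.** Estimating source accuracies without labels goes back to Dawid and Skene [4]. Structure learning for weak supervision was developed for parametric models by Bach et al. [5] and Varma et al. [1], the latter building on [6]. Dependent sources also arise in the aggregation of language-model judges [7, 8].

For a *known* structure, Allman et al. [3] treat independent blocks, Stanghellini and Vantaggi [9] characterize local identifiability with a binary label, and Gordon et al. [10] treat mixtures of Bayesian networks.

Two works on *unknown* structure are closest to ours. Anandkumar et al. [11] recover the graph from logarithmically many samples by rank tests. They require alphabets larger than the number $k$ of classes and a rank condition on every edge. To recover the components, they also require an isolated source. Mazaheri et al. [12] prove generic identifiability of the equivalence class of a directed graph of degree $\Delta$ from $O(\Delta^3\log k)$ variables. Appendix A gives further comparisons.

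**Problem Setup.** The sources $\lambda_1,\dots,\lambda_m$ take values in finite sets $\mathcal X_i$, and the label is $Y\in[k]$, with $k\ge2$. A *label model* is a strictly positive distribution $p_y(x)=\Pr(\lambda=x,Y=y)$. We regard $p(x)$ as a vector in $\mathbb R^k$. We observe samples only from $\bar p=\sum_y p_y$.

The graph $G$ of $p$ joins $i$ and $j$ unless $\lambda_i$ and $\lambda_j$ are independent given $Y$ and all other sources. The *degree* of $p$ is the maximum degree of $G$. We write $N_G(i)$ and $N_G[i]$ for open and closed neighborhoods, and put $D=d+1$.

The *confusion matrix* of source $i$ is the $k\times|\mathcal X_i|$ matrix

$$C_i(x)_{y,a}=\Pr(\lambda_i=a\mid Y=y,\ \lambda_{-i}=x_{-i}).$$

By positivity, it depends only on $x_{N_G(i)}$ [13]. Source $i$ is *informative* if $C_i(x)$ has rank $k$ for every $x$.

**Example 1.** In the Ising model of [1], source $i$ is informative exactly when its accuracy parameter $\theta_{Y,i}$ is nonzero. Our setting also includes sources that abstain, and sources that copy one another in one class only.

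For finite-sample statements, fix $0<\eta\le1/2$. A model is *$\eta$-regular* if all class probabilities and all entries of its confusion matrices are at least $\eta$. This implies $k,|\mathcal X_i|\le1/\eta$. A source is *$\eta$-informative* if the $k$th singular value of $C_i(x)$ is at least $\eta$ for every $x$.

## 3 Learning Structures in the Nonparametric Regime

We first state the identifiability theorem, then explain its mechanism, and then give an algorithm.

### 3.1 Structure Learning Objective

Unlabeled data cannot reveal the names of the classes. Our goal is therefore to recover $p$ up to a *relabeling* $\Pi p$, where $\Pi$ is a single permutation matrix. This determines the graph, the accuracies and the posterior of the label.

**Theorem 1 (Identifiability).** *Let $p$ have degree at most $d$ and at least $m^*(d)$ informative sources. Every label model $q$ with $k$ classes, degree at most $d$ and $\bar q=\bar p$ is a relabeling of $p$.*

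The theorem has no exceptional parameter values, and it does not assume that any source is informative under $q$.

### 3.2 Beyond Three Views

Let $G$ and $H$ be the graphs of $p$ and $q$. Color a pair of informative sources *red* if it is a non-edge of $G$, and *blue* if it is a non-edge of $H$. Let $\Gamma$ be the graph of pairs with both colors.

Applying Kruskal's theorem to both models requires a triangle in $\Gamma$. For even $d$, however, $G\cup H$ can consist of two cliques of size $2d+1$, and then $\Gamma$ is bipartite. The same configuration makes sparse-plus-rank-one decompositions ambiguous. Multiplying a vector $z$ by $c$ on one clique and by $1/c$ on the other changes $zz^{\mathsf T}$ only inside the cliques.

To go further, we vary one source $i$ and hold the others fixed. Along this line the two models are linearly related, say by $q=T_ip$. The matrix $T_i$ is preserved along even walks in $\Gamma$, and an odd cycle forces it to be a permutation.

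Now suppose that one side of a bipartite component contains a triangle with two red edges and one blue edge. We show that certain matrices with positive eigenvalues must then permute the classes of $q$, up to scale. A scaled permutation matrix with positive eigenvalues is diagonal, and this again forces $T_i$ to be a permutation. Such a triangle, or its color reversal, exists once the side has more than $4D/3$ vertices. Further arguments handle a disconnected $\Gamma$ and show that the permutation does not vary with $x$.

### 3.3 From Identifiability to an Algorithm

The confusion matrix of one informative source determines all labeled marginals by a linear formula. Algorithm 1 guesses this matrix and tests whether the resulting marginals have a sparse structure.

A superscript $S$ denotes the marginal on the sources in $S$, and $x^{t\to a}$ is $x$ with coordinate $t$ set to $a$. For a positive $\mathbb R^k$-valued table $q^S$ and $t\in S$, define

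$$C_t[q^S](x)_{y,a}=\frac{q^S_y(x^{t\to a})}{\sum_b q^S_y(x^{t\to b})}.$$

Distances are entrywise unless stated otherwise, and $^+$ denotes the pseudoinverse. The *strength* of a pair $\{t,u\}$ is the largest change in $C_t$ caused by changing $x_u$, or in $C_u$ caused by changing $x_t$. It is positive exactly on edges.

> **Algorithm 1: Nonparametric Structure Learning**
>
> **Input:** Empirical unlabeled marginals $\hat p^S$ for $|S|\le102D$; parameters $k,d,\eta$; accuracy $\alpha$; tolerance $\epsilon$; mesh $\epsilon_0$.
>
> **For** each source $i$, each set $U\not\ni i$ with $|U|\le d$, and each map $C$ from the values of $x_U$ to rank-$k$ matrices of size $k\times|\mathcal X_i|$ with entries in $\epsilon_0\mathbb Z\cap[0,1]$:
>
> 1. For $|S|\le101D$, put $S'=S\cup U\cup\{i\}$. Let $q^S$ be the marginal on $S$ of
> $$q_y^{S'}(x)=C(x_U)_{y,x_i}\sum_a\hat p^{S'}(x^{i\to a})\,C(x_U)^+_{a,y}.$$
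> 2. Check that the entries of each $q^S$ lie in $[\eta^{|S|+2},2]$, and that $\bar q^S$ is within $\epsilon$ of $\hat p^S$.
> 3. For each source $t$, search for a set $U_t\not\ni t$ with $|U_t|\le d$ such that $C_t[q^S]$ is within $\epsilon$ of $\hat C_t:=C_t[q^{U_t\cup\{t\}}]$ whenever $S\supseteq U_t\cup\{t\}$ and $|S|\le101D$.
>
> **Return:** For the first candidate passing steps 2 and 3, the class probabilities $q^\emptyset$, the matrices $\hat C_t$, and the pairs whose strength under these matrices exceeds $5\alpha/2$.

## 4 Analysis

The algorithm produces local tables that need not come from any joint distribution. We prove uniqueness for such tables and deduce all of our upper bounds from that statement.

### 4.1 Controlling the Error in the Labeled Marginals

**Definition 1 (Local model).** An *$\epsilon$-local model* consists of a graph $H$ of maximum degree at most $d$ and $\mathbb R^k$-valued tables $q^S$, for $|S|\le100D$, such that:

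- the tables are consistent under marginalization;
- the entries of $q^S$ lie in $[\eta^{|S|+2},2]$;
- $C_i[q^S]$ is within $\epsilon$ of $C_i':=C_i[q^{N_H[i]}]$ whenever $S\supseteq N_H[i]$.

An $\eta$-regular model of degree at most $d$ is a $0$-local model, since its marginals satisfy $p_y^S(x)\ge\eta^{|S|+1}$.

**Proposition 1.** *Let $p$ be $\eta$-regular, with degree at most $d$ and at least $m^*(d)$ $\eta$-informative sources. Let $q$ be an $\epsilon$-local model such that each $\bar q^S$ is within $\epsilon$ of $\bar p^S$. Then there is a permutation matrix $\Pi$ such that $q^S$ is within $\eta^{-O(D)}\epsilon$ of $\Pi p^S$ for all $|S|\le98D$.*

All implicit constants in this paper are absolute.

### 4.2 Conditions and Main Results

| Model | Structure | Number of sources |
|---|---|---|
| Independent sources [2, 3] | Empty graph | Exactly $3$ |
| Binary Ising [1] | Unknown disjoint clusters | $40.96\,d^2\kappa^2$ suffice |
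| Arbitrary (Remark 1) | Known graph | Exactly $2d+3$ |
| Arbitrary (Theorems 1 and 3) | Unknown graph | Exactly $2\lfloor4(d+1)/3\rfloor+1$ |

*Table 1: Informative sources needed for identifiability. Here $\kappa$ is the product of the accuracy and correlation ratios in [1, Lemma 1].*

Learning from finite samples requires no more informative sources than identifiability does.

**Theorem 2 (Stability and sample complexity).** *Let $p$ be $\eta$-regular, with degree at most $d$ and at least $m^*(d)$ $\eta$-informative sources. There are absolute constants $c,c_1,c_2$ for which the following hold.*

*(a) Every $\eta$-regular model $q$ with $k$ classes and degree at most $d$ satisfies*

$$\min_\Pi\|q-\Pi p\|_1\le\eta^{-cD}\,\|\bar q-\bar p\|_1.$$

*(b) Let $\alpha,\rho\in(0,1)$. Run Algorithm 1 with $\epsilon=\eta^{c_1D}\alpha$ and $\epsilon_0=\eta^{c_2D}\epsilon$ on*

$$n\ge\eta^{-cD}\alpha^{-2}\log(m/\rho)$$

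*independent unlabeled samples. With probability at least $1-\rho$, it returns the class probabilities and all confusion matrices to within $\alpha$, up to one common relabeling. If every edge has strength at least $5\alpha$, it also returns $G$.*

Once the samples are tabulated, the running time is $m^{O(D)}$ times a factor depending only on $d,\eta,\alpha$. This factor comes from the grid search and is doubly exponential in $d$.

## 5 Information-Theoretic Lower Bounds

We first show that the threshold cannot be lowered for any degree or any number of classes.

**Theorem 3 (Sharpness).** *For every $d\ge0$ and $k\ge2$, there are two label models of degree at most $d$ on $m^*(d)-1$ sources that have the same unlabeled distribution and are not relabelings of each other. Every source has $k$ outputs and is informative in both models. For $d\ge2$, their graphs differ.*

For $d=k=2$, the example has eight binary sources, and each graph is a pair of four-cycles.

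We next consider the cost of missing labels above the threshold. For a single-edge Ising ensemble with weak couplings, Varma et al. [1] reported a factor of at most two between the unlabeled and labeled lower bounds. For general label models, the cost can be exponential.

**Theorem 4 (Cost of missing labels).** *There is an absolute $\eta>0$ such that, for every $d\ge48$, there are $\eta$-regular models $p,q$ with a binary label and the following properties.*

1. *Both have degree at most $d$ and at least $m^*(d)$ $\eta$-informative sources, and their graphs differ.*
2. *They satisfy $\min_\Pi\|q-\Pi p\|_1\ge1/4$ and $\|\bar q-\bar p\|_1\le16\,e^{-\lfloor d/16\rfloor/32}$.*

*Consequently, deciding between the two models takes $O(1)$ labeled samples but $e^{\Omega(d)}$ unlabeled samples.*

Thus, for small fixed $\eta$, the best constant in Theorem 2(a) is $e^{\Theta(d)}$.

Finally, it would not be enough to require full rank for just *some* $x$. Let the sources be the orientations of the edges of a complete graph on $\ell\ge3$ vertices. For $\theta>0$, put

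$$\mu_\theta(x)\propto\prod_v\bigl(1+\theta\,\mathbf 1[v\text{ is a sink}]\bigr)=1+\theta\,\mathbf 1[\text{there is a sink}].$$

This distribution has degree at most $d=2\ell-4$. In a mixture of two different $\mu_\theta$, each confusion matrix has rank two whenever its source decides whether a sink exists. Yet all the $\mu_\theta$ lie on one line segment, so the mixture is not identifiable. The weaker condition therefore fails even with $(d+2)(d+4)/8$ sources.

## 6 Conclusion

Sparsity identifies a positive label model, with no parametric assumption, once $2\lfloor4(d+1)/3\rfloor+1$ sources are informative. Not knowing the graph raises the required number by a factor that tends to $4/3$. At this threshold, recovery is stable and uses logarithmically many samples in the total number of sources.

These bounds are worst-case statements, and parametric subclasses may need fewer sources or samples. Two problems remain open: finding the exact threshold when sources have fewer than $k$ outputs, and finding a practical algorithm that reaches our threshold.

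## A Glossary & Extended Related Work

| Symbol | Meaning |
|---|---|
| $m,k,d,D$ | Number of sources, number of classes, degree bound, and $d+1$ |
| $p,q$ and $\bar p,\bar q$ | Competing label models and their unlabeled distributions |
| $G,H$ and $C_i,C_i'$ | Their graphs and confusion matrices |
| $I$ | A fixed set of $m^*(d)$ informative sources of $p$ |
| $\Gamma$ | Graph of pairs in $I$ that are non-edges of both $G$ and $H$ |
| $i\equiv j$ | An even walk in $\Gamma$ joins $i$ and $j$ |
| $T_i(x)$ | Matrix carrying $p$ to $q$ as source $i$ varies |

**Extended Related Work.** Several ingredients of our proof have precedents. Conditioning on neighborhoods, and then aligning the classes across conditioning values, appears in [10, 11]. Lemma 2 is a matrix analogue of the odd-cycle criterion for Gaussian one-factor models [14, 15]. For a triangle, it is the full-rank case of Kruskal's theorem, of which robust versions are known [16]. The fact $(*)$ in Lemma 3 is a standard step in tensor uniqueness proofs. Step 3 of Algorithm 1 is an exhaustive neighborhood search in the spirit of [17].

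To our knowledge, the new ingredients are the mixed-triangle lemma, the interpolation argument, the count that gives $m^*(d)$, and the constructions in Section 5.

A directed graph of degree $\Delta$ has a moral graph of degree at most $\Delta^2$. When every variable has at least $k$ values, generic parameters make all variables informative. In that case, Theorem 1 reduces the cubic requirement of [12] to $O(\Delta^2)$ variables. Their result also covers smaller alphabets, which ours does not.

## B Proofs

### Proof of Proposition 1

**Conventions.** A quantity is *bounded* if its norm is at most $\eta^{-O(D)}$. A matrix with $k$ rows is *well-conditioned* if it is bounded and its $k$th singular value is at least $\eta^{O(D)}$. We write $u\approx v$ for $\|u-v\|\le\eta^{-O(D)}\epsilon$. All dimensions are bounded, so the choice of norm does not matter.

We may assume $\epsilon\le\eta^{c'D}$ for a large constant $c'$, since otherwise the conclusion is trivial. In particular, approximately equal permutation matrices are equal. For Theorem 1 alone, the reader may set $\epsilon=0$ and read $\approx$ as equality. Products, quotients and powers of vectors are entrywise.

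Fix a set $I$ of exactly $m^*=m^*(d)$ $\eta$-informative sources. Color its pairs and define $\Gamma$ as in Section 3.2. With $r=\lfloor D/3\rfloor$, we have $m^*=2D+2r+1$ and $D\le3r+2$. The minimum degree of $\Gamma$ is at least

$$\delta:=m^*-1-2d=2r+2,\qquad\text{and}\qquad m^*\le8r+5<4\delta. \tag{1}$$

Write $i\equiv j$ if an even walk in $\Gamma$ joins $i$ and $j$. The bipartite double cover of $\Gamma$ has fewer than $8\delta$ vertices. Along a shortest path in it, the neighborhoods of every third vertex are pairwise disjoint. Hence any walk in $\Gamma$ can be replaced by one with the same endpoints, the same parity and length at most $20$.

Each step below therefore involves at most $50$ sources, and errors accumulate only a constant number of times. In each step we use the tables on a *window* $S$ that contains the closed $G$- and $H$-neighborhoods of the sources involved. We can take $|S|\le100D$, and we omit the superscript $S$.

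Let $P_i(x)$ be the matrix with columns $p(x^{i\to a})$, for $a\in\mathcal X_i$. Define $Q_i(x)$ similarly. Since $P_i$ is a bounded row rescaling of $C_i$ with bounded inverse, it is well-conditioned for $i\in I$. If $ij$ is red, then $C_i$ does not depend on $x_j$, so

$$p(x^{i\to a,\,j\to b})\approx p(x^{i\to a})\,p(x^{j\to b})/p(x). \tag{2}$$

The same holds for $q$ when $ij$ is blue.

**Lemma 1.** *For $i\in I$, the matrices $Q_i(x)$ and $T_i(x):=Q_i(x)P_i(x)^+$ are well-conditioned. The matrix $T_i$ does not depend on $x_i$, and it satisfies $Q_i\approx T_iP_i$ and $\mathbf 1^{\mathsf T}T_i\approx\mathbf 1^{\mathsf T}$. For $ij\in\Gamma$,*

$$T_j(x)\operatorname{diag}(p(x))\,T_i(x)^{\mathsf T}\approx\operatorname{diag}(q(x)). \tag{3}$$

*Consequently, $T_i(x)\approx T_j(x)$ whenever $i\equiv j$.*

*Proof.* Let $j$ be a $\Gamma$-neighbor of $i$. Put $\Delta_p=\operatorname{diag}(p(x))$ and $\Delta_q=\operatorname{diag}(q(x))$. Summing (2) over the classes in both models gives

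$$P_i^{\mathsf T}\Delta_p^{-1}P_j\approx Q_i^{\mathsf T}\Delta_q^{-1}Q_j. \tag{4}$$

The $k$th singular value of the left side is at least $\eta^{O(D)}$, so $Q_i$ and $Q_j$ are well-conditioned. Multiplying (4) on the right by $Q_j^+\Delta_q$ and transposing gives $Q_i\approx MP_i$ for a bounded $M$. Multiplying by $P_i^+$ gives $M\approx T_i$. Thus $Q_i\approx T_iP_i$, and $T_i$ is well-conditioned. The same holds for $j$. The statement about column sums follows from $\mathbf 1^{\mathsf T}Q_i\approx\mathbf 1^{\mathsf T}P_i$.

Substitute into (4) and cancel $P_i^{\mathsf T}$ and $P_j$. This gives $\Delta_p^{-1}\approx T_i^{\mathsf T}\Delta_q^{-1}T_j$, which rearranges to (3). By (3), two sources with a common $\Gamma$-neighbor have approximately the same matrix. Iterating along an even walk proves the last claim. ∎

It follows that $C_i'$ is also well-conditioned for $i\in I$. We may therefore exchange the roles of $p$ and $q$ from now on.

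**Matched sources.** Call $i\in I$ *matched* if, for every $x$, there is a permutation matrix $\Pi_i(x)$ with $C_i'(x)\approx\Pi_i(x)C_i(x)$. This permutation is unique, and it depends only on the coordinates in $N_G(i)\cup N_H(i)$. In any window containing both closed neighborhoods of $i$, being matched is equivalent to

$$Q_i(x)\approx\Pi_i(x)P_i(x)\quad\text{for all }x, \tag{5}$$

and hence to $T_i\approx\Pi_i$.

Indeed, normalizing the rows of (5) gives one direction. For the other, write $P_i\approx\operatorname{diag}(u)C_i$ and $Q_i\approx\operatorname{diag}(v)\Pi_iC_i$, where $u$ and $v$ are the row sums. Comparing column sums gives $u^{\mathsf T}C_i\approx v^{\mathsf T}\Pi_iC_i$. Thus $v\approx\Pi_iu$, and (5) follows.

If $i$ is matched and $ij\in\Gamma$, then (3) gives $T_j\approx\Pi_i$. So one matched source makes its whole component matched, with a common permutation at each $x$.

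**Lemma 2.** *Every non-bipartite component of $\Gamma$ is matched.*

*Proof.* An edge $ij$ in such a component satisfies $i\equiv j$. Fix $x$ and put $T=T_i(x)$. Apply Lemma 1 at each point $x^{i\to a}$. For every column $v$ of $P_i(x)$, we obtain

$$T\operatorname{diag}(v)T^{\mathsf T}\approx\operatorname{diag}(Tv).$$

This relation is linear in $v$, and $P_i$ is well-conditioned, so it holds for each standard basis vector. Its diagonal entries then give $T_{cy}^2\approx T_{cy}$. Each entry of $T$ is therefore approximately $0$ or $1$. The column sums are approximately $1$ and $T$ is well-conditioned, so $T$ is approximately a permutation matrix. ∎

**Interpolation.** Suppose that $i$ is matched, and fix $a,b\in\mathcal X_i$. Write $p^a,p^b,q^a,q^b$ for the slices of the window tables at $x_i=a$ and $x_i=b$. Define

$$\tilde p=(p^a)^{1-\tau}(p^b)^\tau,\qquad \tilde q=(q^a)^{1-\tau}(q^b)^\tau,$$

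where $\tau=\eta^{c''D}$ for a large constant $c''$, chosen before $c'$.

Because $\Pi_i$ does not depend on $x_i$, (5) gives $\tilde q\approx\Pi_i\tilde p$. Hence $\mathbf 1^{\mathsf T}\tilde q\approx\mathbf 1^{\mathsf T}\tilde p$. The new tables satisfy (2) for the colored pairs that avoid $i$. They are within $\tau\eta^{-O(D)}$ of $p^a$ and $q^a$, so the matrices $\tilde P_j$ remain well-conditioned.

Together with the bounds on the entries, these are the only facts used in the proofs of Lemmas 1 and 2. The conclusions of those proofs therefore hold for $\tilde T_j=\tilde Q_j\tilde P_j^+$ in every component that does not contain $i$. Moreover, $\tilde T_j$ is within $\tau\eta^{-O(D)}$ of $T_j$ evaluated at $x_i=a$.

**Lemma 3 (Mixed triangles).** *Let $i,j,l\in I$ be distinct, with $j\equiv l$. Suppose that $ij$ and $il$ have one color and $jl$ has the other. Then $j$ is matched in each of the following cases:*

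*(a) $i\equiv j$;*

*(b) $i$ is matched and lies in another component of $\Gamma$.*

*Proof.* By symmetry, assume that $ij$ and $il$ are red and $jl$ is blue. Fix all coordinates other than $i,j,l$, fix $a\in\mathcal X_i$, and write $s=(x_j,x_l)$.

The matrix $C_i$ does not depend on $s$. For each $b\in\mathcal X_i$, we therefore have

$$p^b(s)\approx R_b\,p^a(s),\qquad R_b=\operatorname{diag}\bigl((C_i)_{\cdot,b}/(C_i)_{\cdot,a}\bigr).$$

The diagonal entries of $R_b$ are at least $\eta^{O(D)}$. Since $C_i$ is well-conditioned, each matrix $E_y=e_ye_y^{\mathsf T}$ is a linear combination of the $R_b$ with bounded coefficients.

Next, $T_j\approx T_l$, where $T_j$ does not depend on $x_j$ and $T_l$ does not depend on $x_l$. At $x_i=b$, both are therefore approximately equal to a matrix $T^{(b)}$ that does not depend on $s$. It follows that

$$q^b(s)\approx M_b\,q^a(s),\qquad M_b=T^{(b)}R_b\,(T^{(a)})^{-1}. \tag{6}$$

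We will use the following fact.

$(*)$ *Let $M$ be bounded. Suppose that each coordinate of $Mq^a(s)$, viewed as a matrix indexed by $(x_j,x_l)$, is approximately of rank one. Then in each row of $M$, all entries except one of largest modulus are approximately zero.*

To see this, fix a base point $s_0$. By (2) for the blue pair $jl$, coordinate $c$ is approximately

$$Q_j^{\mathsf T}\operatorname{diag}(M_{c,\cdot})\operatorname{diag}(q^a(s_0))^{-1}Q_l.$$

The other factors have bounded one-sided inverses. So the second singular value of $\operatorname{diag}(M_{c,\cdot})$ is approximately zero, which proves $(*)$.

*Case (a).* Here $T_j\approx T_i$, and $T_i$ does not depend on $x_i$. All the $T^{(b)}$ are thus approximately one matrix $T$, and $M_b\approx TR_bT^{-1}$.

The coordinates of $q^b$ are approximately of rank one because $jl$ is blue. By (6), $(*)$ and the conditioning of $M_b$, we have $M_b\approx M$ for a matrix $M$ with exactly one nonzero entry in each row and column.

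Suppose that the permutation underlying $M$ has a cycle of length at least two. The corresponding block has trace zero, so $M$ has an eigenvalue with nonpositive real part. But $T^{-1}MT\approx R_b$. By Gershgorin's theorem, every eigenvalue of $M$ is approximately a diagonal entry of $R_b$, and so has positive real part. This contradiction shows that $M$ is diagonal.

Taking linear combinations over $b$ gives $TE_y\approx\Lambda_yT$ for diagonal matrices $\Lambda_y$. In row $c$ of $T$, choose $y$ with $|T_{cy}|\ge\eta^{O(D)}$. Comparing entry $(c,y)$ gives $(\Lambda_y)_{cc}\approx1$. Comparing entry $(c,y')$ then gives $T_{cy'}\approx0$ for each $y'\ne y$. Since $T$ is well-conditioned and its column sums are approximately $1$, it is approximately a permutation matrix.

*Case (b).* Interpolate in source $i$ between $a$ and $b$. The derivation of (6) now gives

$$\tilde q(s)\approx\tilde Mq^a(s),\qquad \tilde M=\tilde T R_b^\tau\,(T^{(a)})^{-1},$$

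where $\tilde T$ does not depend on $s$. By the choice of $\tau$, the matrix $\tilde M$ is within $1/4$ of the identity. By $(*)$, it is approximately diagonal.

Thus $(q^b(s)/q^a(s))^\tau$ is approximately constant in $s$. Taking logarithms and dividing by $\tau$ shows the same for $q^b(s)/q^a(s)$. Because $i$ is matched, this ratio is approximately $\Pi_i(s)R_b\mathbf 1$. Each standard basis vector is a bounded combination of the vectors $R_b\mathbf 1$, so $\Pi_i(s)$ is a constant $\Pi$. Hence $q^a(s)\approx\Pi p^a(s)$ for all $s$, which gives $T_j\approx\Pi$.

In both cases, $a$ and the fixed coordinates were arbitrary. So $j$ is matched. ∎

**Lemma 4.** *Every component of $\Gamma$ is matched.*

*Proof.* Suppose that some component is not matched. By Lemma 2 it is bipartite, with sides $A,A'$ satisfying $|A|\ge|A'|\ge\delta$.

Put $K=I\setminus(A\cup A')$. By (1), $|K|<2\delta$. Every component has at least $\delta+1$ vertices, and a bipartite one has at least $2\delta$. So $K$ is either empty or a single non-bipartite component. In the latter case it is matched, and $|K|\ge\delta+1$.

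For $v\in A$, let $\mathrm{Red}(v)$ and $\mathrm{Blue}(v)$ be its red and blue neighborhoods in $A\cup K$. These sets are disjoint, since all $\Gamma$-neighbors of $v$ lie in $A'$. Each has size at least

$$h=|A|+|K|-D.$$

For a red pair $uv$ in $A$, Lemma 3 gives

$$\mathrm{Blue}(u)\cap\mathrm{Blue}(v)=\emptyset,\qquad \mathrm{Blue}(u)\cap\mathrm{Red}(v)\cap A=\emptyset. \tag{7}$$

The corresponding statements hold with $u,v$ exchanged, and with the colors exchanged.

*Suppose that $K$ is empty.* Then $|A|\ge D+r+1>4D/3$, so $h>|A|/4$. Choose a red pair $uv$ in $A$. Two of the four sets $\mathrm{Blue}(u),\mathrm{Blue}(v),\mathrm{Red}(u),\mathrm{Red}(v)$ must meet. By (7), they are the last two, so there is a red triangle $uvw$.

By (7) again, the sets $\mathrm{Blue}(u),\mathrm{Blue}(v),\mathrm{Blue}(w),\mathrm{Red}(u)$ are pairwise disjoint. Each has more than $|A|/4$ elements, which is impossible.

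*Suppose that $K$ is nonempty.* If $A$ contains no colored pair, then $2h\le|K|$. This gives $m^*\le2|A|+|K|\le2D$, which is false. So $A$ contains a colored pair $uv$, and we may take it to be red.

By (7), the function

$$2\cdot\mathbf 1_{\mathrm{Blue}(u)}+2\cdot\mathbf 1_{\mathrm{Blue}(v)}+\mathbf 1_{\mathrm{Red}(u)}+\mathbf 1_{\mathrm{Red}(v)}$$

is at most $2$ on $A$ and at most $3$ on $K$. Summing gives $6h\le2|A|+3|K|$, that is, $4|A|+3|K|\le6D$. On the other hand,

$$4|A|+3|K|\ge2m^*+|K|\ge2m^*+\delta+1=4D+6r+5>6D.$$

This is again a contradiction. ∎

**Lemma 5.** *The permutation $\Pi_i(x)$ depends on neither $i$ nor $x$.*

*Proof.* If $\Gamma$ is connected, we already know that it does not depend on $i$. Otherwise, some component $K$ has at most $m^*/2<2\delta$ vertices and is therefore non-bipartite.

Take $j\in K$, $i\in I\setminus K$ and any $x$, and put $\Pi=\Pi_j(x)$. Interpolate in source $i$ between $a=x_i$ and any $b$. By the proof of Lemma 2, $\tilde T_j(x)$ is approximately a permutation matrix. By the choice of $\tau$, it is within $1/4$ of $\Pi$, so this permutation is $\Pi$.

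At the given point we thus have both $\tilde q\approx\Pi\tilde p$ and $q^a\approx\Pi p^a$. Taking logarithms and dividing by $\tau$ gives $q^b\approx\Pi p^b$. This holds for every $b$, so $\Pi_i(x)=\Pi_j(x)$.

All sources in $I$ therefore share one permutation $\Pi(x)$. Let $t$ be any source. Since $|I|>2d+1$, some $i\in I\setminus\{t\}$ is adjacent to $t$ in neither graph. Then $\Pi(x)=\Pi_i(x)$ does not depend on $x_t$. As $t$ was arbitrary, $\Pi$ is constant. ∎

To finish the proof of Proposition 1, let $|S|\le98D$. Enlarge $S$ by the two closed neighborhoods of one source in $I$, apply (5), and marginalize back to $S$. ∎

### Proof of Theorems 1 and 2(a)

Apply Proposition 1 with $\epsilon=\|\bar p-\bar q\|_1$, and relabel $q$ so that $\Pi$ is the identity. Fix an $\eta$-informative source $i$. Using the tables on $N_G[i]\cup N_H[i]$, we obtain

$$\beta:=\max_x\|C_i'(x)-C_i(x)\|\le\eta^{-O(D)}\epsilon.$$

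Now use the full distributions. For each $x_{-i}$, let $u,v\in\mathbb R^k$ be the joint probabilities of $x_{-i}$ and the classes under $p$ and $q$. Let $w$ be the row vector $(\bar p-\bar q)(\cdot,x_{-i})$. Then

$$(u-v)^{\mathsf T}C_i=w+v^{\mathsf T}(C_i'-C_i).$$

Since $i$ is $\eta$-informative, $\|u-v\|_1\le\eta^{-O(1)}(\|w\|_1+\beta\|v\|_1)$. A bound of the same form holds for the entrywise $\ell_1$ norm of $\operatorname{diag}(u)C_i-\operatorname{diag}(v)C_i'$. Summing over $x_{-i}$ gives $\|p-q\|_1\le\eta^{-O(1)}(\epsilon+\beta)$, which proves Theorem 2(a).

For Theorem 1, choose $\eta$ so small that both models are $\eta$-regular and the informative sources of $p$ are $\eta$-informative. Then apply Theorem 2(a). ∎

### Proof of Theorem 2(b)

There are at most $(1+m/\eta)^{102D}$ assignments to sets of at most $102D$ sources. By Hoeffding's inequality and a union bound, for $c$ large enough, all their empirical probabilities are within $\epsilon_0$ of the truth with probability at least $1-\rho$. Assume this event.

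*Some candidate passes.* Take an $\eta$-informative source $i$, let $U=N_G(i)$, and round $C_i$ to the grid. With exact inputs, step 1 returns $p^S$. With the actual inputs, its error is at most $\eta^{-O(D)}\epsilon_0$. For $c_2$ large enough, steps 2 and 3 succeed, since one may take $U_t=N_G(t)$.

*Every passing candidate is accurate.* Its tables are consistent under marginalization, because the formula in step 1 is linear in $\hat p$ with coefficients that depend only on $x_{U\cup\{i\}}$.

Let $H$ join $t$ and $u$ when both $u\in U_t$ and $t\in U_u$. Its degree is at most $d$. Suppose that $u\in U_t$ but $t\notin U_u$. On the window $U_t\cup U_u\cup\{t,u\}$, the test for $u$ gives (2) for $q$ and the pair $tu$. That relation is symmetric, so $\hat C_t$ is approximately independent of $x_u$.

Changing at most $d$ such coordinates shows that $\hat C_t$ is approximately a function of $x_{N_H(t)}$. If $S\supseteq N_H[t]$ and $|S|\le100D$, each row of $C_t[q^S]$ is an average of the corresponding rows of $C_t[q^{S\cup U_t}]$. It is therefore approximately given by the same function. So $(q,H)$ is an $\eta^{-O(D)}\epsilon$-local model.

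By step 2, each $\bar q^S$ is within $2\epsilon$ of $\bar p^S$. Proposition 1 now gives $q^\emptyset\approx\Pi p^\emptyset$. With $S=U_t\cup N_G[t]$, it also gives

$$\hat C_t\approx C_t[q^S]\approx\Pi C_t.$$

For $c_1$ large enough, these errors are at most $\alpha$. Non-edges then have estimated strength at most $2\alpha$. Edges of strength at least $5\alpha$ have estimated strength at least $3\alpha$. ∎

### Proof of Theorem 3

All sources take values in $\mathbb Z_k$.

*Two cliques.* Take two groups of $D$ sources, with sums $z,z'\in\mathbb Z_k$. For positive invertible $k\times k$ matrices $V,W$, let $p_y\propto V_{y,z}W_{y,z'}$. This model has degree at most $d$, all its sources are informative, and $\bar p\propto(V^{\mathsf T}W)_{z,z'}$.

Replace $(V,W)$ by $(M^{-\mathsf T}V,MW)$, where $M$ is close to the identity but not diagonal. Positivity, informativeness and $\bar p$ are preserved. Some row of $MW$ is proportional to no row of $W$, so the new model is not a relabeling. This settles $d\le1$, where $m^*(d)-1=2D$.

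*Ptolemy's identity.* Now let $d\ge2$ and $r=\lfloor D/3\rfloor\ge1$. Divide $D+r$ sources into four groups of sizes $r,r,r,D-2r$. Let $z_g\in\{0,\dots,k-1\}$ be the sum of group $g$ modulo $k$, and put $t_g=g+z_g/(2k)$. Then $t_1<t_2<t_3<t_4$. The positive functions

$$a_1=(t_2-t_1)(t_4-t_3),\quad a_2=(t_4-t_1)(t_3-t_2),\quad a_3=(t_3-t_1)(t_4-t_2)$$

satisfy $a_1+a_2=a_3$. Define $t_g'$ and $b_1,b_2,b_3$ in the same way on a second set of $D+r$ sources. The total number of sources is $2(D+r)=m^*(d)-1$.

Up to a common normalizing constant, set

$$p_1=a_3b_1,\quad p_2=a_1b_2,\qquad q_1=a_1b_3,\quad q_2=a_2b_1,$$

and set $p_y=q_y=\prod_{g=1}^4(t_gt_g')^{y-1}$ for $3\le y\le k$. Then $\bar p=\bar q$, because

$$p_1+p_2=a_1b_1+a_2b_1+a_1b_2=q_1+q_2.$$

Neither model has edges between the two halves. Within each half, a model uses only two of the three perfect matchings of the four groups. Each source is therefore non-adjacent to an entire group of size at least $r$ in its half, and its degree is at most $D-1=d$.

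Varying one source takes its variable $t=t_g$ or $t=t_g'$ through $k$ distinct values. In either model, the first two components are nonconstant affine functions of $t$ with different roots. The other components are multiples of $t^2,\dots,t^{k-1}$. By the Vandermonde determinant, every source is informative.

Finally, $\log(t_3-t_1)$ is not a sum of a function of $t_1$ and a function of $t_3$. So $p$ has edges between groups $1$ and $3$ of the first half, while $q$ has none. The graphs differ, and the models are not relabelings of each other. ∎

**Remark 1 (Known graph).** Suppose that both models are Markov with respect to the same graph of degree at most $d$, and take $|I|=2D+1$. Then $\Gamma$ has minimum degree greater than $|I|/2$, so it is connected and non-bipartite. Lemmas 1 and 2 and the last paragraph of the proof of Lemma 5 give uniqueness. The two-clique example shows that $2D$ sources do not suffice. The threshold for a known graph is therefore $2d+3$.

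### Proof of Theorem 4

Let $t=\lfloor d/16\rfloor\ge3$. Take eight groups, each containing $t$ sources with values in $\{\pm1\}$, called *switches*, and $8t$ sources with values in $\mathbb Z_3$, called *voters*.

Draw independent uniform signs $Y$ and $\xi$. Given these signs, the switches are independent with mean $\xi/2$. The auxiliary sign $\xi$ is then marginalized out. Let $Z_g$ be the average of the switches in group $g$. Given $Y$ and the switches, the voters are independent, and a voter in group $g$ has distribution

$$\Pr(\lambda=a)=\frac13\left(1+\frac Y2\cos\Bigl(\frac{2\pi a}{3}+\phi_g\Bigr)\right).$$

In $p$, set $\phi_g=0$. In $q$, set $\phi_g=0$ when $Z_g\ge1/4$ and $\phi_g=\pi$ when $Z_g\le-1/4$, and interpolate linearly in between.

*Graphs.* A switch has at most $(8t-1)+8t\le d$ neighbors, and a voter has at most $t$. The voters are isolated in $p$ but not in $q$, so the graphs differ.

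*Informativeness.* For every $\phi_g$, a voter's confusion matrix has singular values $\sqrt{2/3}$ and $\sqrt{1/12}$. Since $d+1\le16t+16$ and $t\ge3$, there are $64t\ge m^*(d)$ voters.

*Regularity.* All voter probabilities are at least $1/6$. Given the other switches, each value of a switch has probability at least $1/4$. Flipping a switch changes $\phi_g$ by at most $4\pi/t$. Each voter's log-probability is $1$-Lipschitz in $\phi_g$, so the voters' total log-likelihood changes by at most $32\pi$. Both models are therefore $\eta$-regular for an absolute $\eta>0$.

*Unlabeled distance.* The switches have the same distribution in both models. If all $Z_g\ge1/4$, the voters have the same conditional distribution. If all $Z_g\le-1/4$, their conditional distributions differ only by the replacement of $Y$ with $-Y$, which disappears when $Y$ is marginalized out. By Hoeffding's inequality, the probability that neither event occurs is at most $8e^{-t/32}$. Hence $\|\bar p-\bar q\|_1\le16e^{-t/32}$.

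*Labeled distance.* For one voter $\lambda$ in group $g$, put $F=Y\cos(2\pi\lambda/3)$. Then $|F|\le1$ and $\mathbb E_pF=1/4$. The distribution of $Z_g$ is symmetric, so $\mathbb E_qF=\frac14\mathbb E\cos\phi_g=0$. Relabeling changes only the sign of $F$, and therefore $\min_\Pi\|q-\Pi p\|_1\ge1/4$.

Averaging $F$ distinguishes the two models with $O(1)$ labeled samples. The distributions of $n$ unlabeled samples are within total variation distance $8ne^{-t/32}$. Any test that succeeds with probability at least $2/3$ under both models therefore needs $n\ge e^{t/32}/24$. ∎
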